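# One-Step Iterations for Quasi-Pseudo-Contractive Mappings in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz quasi-pseudo-contractive mappings are usually treated by a two-step operator, because the one-step Mann iteration fails in the Euclidean plane. We determine the Hadamard spaces in which the inner step can be omitted. For any $L>1$, steps bounded away from zero work for all $L$-Lipschitz mappings of this class if and only if the space is an $\mathbb R$-tree. Square-summable steps with divergent sum give convergence for all continuous mappings of this class on compact convex subsets if and only if the space contains no flat disc. We also characterize the bounded spaces in which prescribed steps give a residual bound that is uniform over the $L$-Lipschitz mappings. In CAT($-1$) spaces, for fixed $L>1$ and a fixed bound on the initial distance, the optimal worst-case number of steps needed to reach residual $\delta$ has order $\delta^{-4}$.

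**Keywords:** Hadamard Spaces, Quasi-Pseudo-Contractive Mappings, Mann Iteration, $\mathbb R$-Trees, Flat Discs

## 1. Introduction

A metric space $(X,d)$ is *geodesic* if any two points $x,y$ are the ends of an isometric copy $[x,y]$ of an interval. For $\kappa\le0$, it is *CAT($\kappa$)* if its geodesic triangles are no fatter than those with the same side lengths in the plane of curvature $\kappa$. A *Hadamard space* is a complete CAT(0) space. In such a space, $(1-t)x\oplus ty$ denotes the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. An *$\mathbb R$-tree* is a geodesic space in which each side of each triangle lies in the union of the other two. A *flat disc* is a subset isometric to a closed Euclidean disc of positive radius.

The quasilinearization of Berg and Nikolaev [1] is
$$\langle\overrightarrow{ab},\overrightarrow{ce}\rangle=\tfrac12\left[d^2(a,e)+d^2(b,c)-d^2(a,c)-d^2(b,e)\right].$$

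**Definition 1.** A mapping $T:X\to X$ is *pseudo-contractive* if $\langle\overrightarrow{TxTy},\overrightarrow{xy}\rangle\le d^2(x,y)$ for all $x,y$. It is *quasi-pseudo-contractive* (or hemicontractive) if $Fix(T)\ne\varnothing$ and
$$d^2(Tx,p)\le d^2(x,p)+d^2(x,Tx),\qquad x\in X,\ p\in Fix(T).\tag{1}$$
It is *quasi-nonexpansive* if this holds without the last term.

A pseudo-contractive mapping with a fixed point satisfies (1), as one sees by taking $y=p$.

In 2020, Wan [2] studied the following problem, where $f,g$ are convex and $T_1,T_2$ are $L$-Lipschitz and quasi-pseudo-contractive:
$$\text{find a minimizer of } f+g \text{ which belongs to } Fix(T_1)\cap Fix(T_2).\tag{2}$$
The method of [2] replaces each mapping $T$ by
$$K=(1-\xi)I\oplus\xi T\big((1-\eta)I\oplus\eta T\big),\qquad 0<\xi<\eta<\frac1{1+\sqrt{1+L^2}},\tag{3}$$
which is quasi-nonexpansive [2, Lemma 3]. Setting $\eta=0$ removes one evaluation of $T$ and leads to the iteration of Mann [3],
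$$x_{n+1}=(1-\alpha_n)x_n\oplus\alpha_nTx_n,\qquad \alpha_n\in(0,1].\tag{4}$$

The inner step goes back to Ishikawa [4]. The operator (3) was used in Hilbert spaces by Chang, Wang and Qin [5], and Kim [6] studied two-step schemes for hemicontractive mappings in CAT(0) spaces. In 2001, Chidume and Mutangadura [7] showed that the inner step is necessary in Hilbert spaces. They constructed a Lipschitz pseudo-contraction of the Euclidean disc, with a unique fixed point, to which no Mann sequence with steps in $(0,1)$ converges from any other starting point. On a real interval, by contrast, one step suffices for Lipschitz mappings [8] [9]. The results on (4) known to us in Hadamard spaces concern narrower classes, such as nonexpansive [10] or metrically nonspreading mappings [11].

Inequality (1) is Euclidean, whatever the curvature of $X$. It should therefore be more restrictive in a curved space, and we ask: *in which Hadamard spaces can the inner step of (3) be omitted?* For any fixed $L>1$ we prove the following.

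(a) Steps bounded away from zero work for all $L$-Lipschitz quasi-pseudo-contractive mappings exactly when $X$ is an $\mathbb R$-tree (Theorem 5).

(b) Steps with $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$ give convergence for all continuous quasi-pseudo-contractive self-mappings of compact convex subsets exactly when $X$ contains no flat disc (Theorem 4).

(c) If $X$ is bounded, prescribed steps give a residual bound that is uniform over the $L$-Lipschitz mappings exactly when $X$ is *uniformly non-flat* in the sense of Definition 2 (Theorem 2). In every uniformly non-flat space, problem (2) can be solved without (3), provided that it has a solution, $f+g$ is proper and lower semicontinuous, and each $I-T_i$ is demiclosed at 0 (Theorem 1 and Remark 2).

(d) In CAT($-1$) spaces, residual $\delta$ is reached in $O(\delta^{-4})$ steps, with a constant depending on $L$ and the initial distance. The exponent is optimal (Theorem 3).

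The main difficulty is necessity in (a) and (c), since the space need not contain any flat piece. We transfer a planar rotation, of the kind used in [7], to an approximately flat square. We then correct it so that (1) holds exactly on all of $X$, with a Lipschitz constant independent of the approximation.

## 2. Preliminaries and Lemmas

From now on $X$ is a Hadamard space. Its closed convex subsets are again Hadamard spaces, so our results apply to their self-mappings. We use the following standard inequalities [1] [12] [13]:
$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y),\tag{5}$$
$$d((1-t)x\oplus ty,(1-t)u\oplus tv)\le(1-t)d(x,u)+td(y,v),\tag{6}$$
$$|\langle\overrightarrow{xy},\overrightarrow{uv}\rangle|\le d(x,y)\,d(u,v).\tag{7}$$
Projections onto closed convex sets are nonexpansive. Ultralimits of CAT($\kappa$) spaces are complete CAT($\kappa$) spaces [12, II.3.10].

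A bounded sequence *Δ-converges* to $x$ if, for every subsequence $\{u_n\}$, the point $x$ is the unique minimizer of $y\mapsto\limsup d(u_n,y)$. Every bounded sequence has a Δ-convergent subsequence. We say that $I-T$ is *demiclosed at 0* if the Δ-limit of any Δ-convergent sequence with $d(x_n,Tx_n)\to0$ is a fixed point.

**Definition 2.** Let $Q=[-2,2]^2\subset\mathbb C$. An *$\varepsilon$-flat square of size $R$* is a map $j:Q\to X$, not necessarily continuous, such that
$$\big|R^{-1}d(ju,jv)-|u-v|\big|\le\varepsilon,\qquad u,v\in Q.$$
The space $X$ is *uniformly non-flat* if, for every ball $Y\subset X$ and every $R>0$, there is $\varepsilon>0$ such that $Y$ contains no $\varepsilon$-flat square of size $R$.

**Remark 1.** If this condition fails, an ultrapower of a closed ball contains a flat disc. Hence CAT($\kappa$) spaces with $\kappa<0$ are uniformly non-flat, and so are proper Hadamard spaces without flat discs. Unit discs of curvature $-1/k$, $k\ge1$, glued at their centres, form a bounded Hadamard space which has no flat disc but is not uniformly non-flat.

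Call a triple $(p,x,z)$ *acute* if $d^2(z,p)\le d^2(x,p)+d^2(x,z)$. Thus (1) says that $(p,x,Tx)$ is acute. Put
$$\psi(p,x,z)=d^2(x,p)+\tfrac14d^2(x,z)-d^2\big(\tfrac12x\oplus\tfrac12z,p\big).$$

**Lemma 1.** *Let $(p,x,z)$ be acute and let $x_t=(1-t)x\oplus tz$. Then:*

(i) *$d^2(x_t,p)\le d^2(x,p)+t^2d^2(x,z)$ for $t\in[0,1]$, and in particular $\psi(p,x,z)\ge0$;*

(ii) *$d^2(x_t,p)\le d^2(x,p)+t^2d^2(x,z)-2t\,\psi(p,x,z)$ for $t\in[0,1/2]$;*

(iii) *if $x\ne p$, $x\ne z$ and $\psi(p,x,z)=0$, then $X$ contains a flat disc.*

*Proof.* By (5), the function $h(t)=d^2(x_t,p)-t^2d^2(x,z)$ is convex. Since $h(1)\le h(0)$ and $h(1/2)=h(0)-\psi(p,x,z)$, we obtain (i) and (ii).

In (iii), the convex function $h$ has an interior maximum, so it is constant. Hence the comparison angle of the triangle at $x$ is $\pi/2$, and $x$ is the point of $[x,z]$ nearest to $p$. The latter fact makes the Alexandrov angle at $x$ at least $\pi/2$ [12, II.2.4], so it equals the comparison angle. By the flat triangle lemma [12, II.2.9], the convex hull of $p,x,z$ is isometric to a solid Euclidean right triangle. □

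Let $T$ be $L$-Lipschitz and quasi-pseudo-contractive, and let $\lambda\in(0,1]$. By Lemma 1 (i) and (6), the mapping
$$T^{(\lambda)}=(1-\lambda)I\oplus\lambda T\tag{8}$$
is quasi-pseudo-contractive and $(1-\lambda+\lambda L)$-Lipschitz, with the same fixed points. A Mann step $\alpha$ for $T^{(\lambda)}$ is a Mann step $\lambda\alpha$ for $T$. We also record that
$$d(x,Tx)\le(1+L)\,d(x,p),\qquad p\in Fix(T).\tag{9}$$

**Lemma 2.** *Let $X$ be uniformly non-flat, let $Y\subset X$ be a closed ball, and let $\delta>0$. There is $c>0$ such that $\psi(p,x,z)\ge c$ for every acute triple in $Y$ with $d(x,p)\ge\delta$ and $d(x,z)\ge\delta$.*

*Proof.* Otherwise there are such triples with $\psi\to0$. In an ultrapower $Y_\omega$ they define an acute triple with $\psi=0$ and the same distance bounds. By Lemma 1 (iii), $Y_\omega$ contains a $0$-flat square of some size $R$.

Given $\varepsilon>0$, take a finite $\varepsilon/4$-net of $Q$ and represent the images of its points by sequences in $Y$. For a suitable common index, the representatives satisfy the inequality of Definition 2 with $\varepsilon/2$. Composing with a nearest-point map from $Q$ to the net gives an $\varepsilon$-flat square of size $R$ in $Y$. Since $\varepsilon$ is arbitrary, this is a contradiction. □

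The next lemma is a special case of Kleiner's dimension theory [14]. We include a short proof based on Kirchheim's theorem [15]: if $\Phi$ is a Lipschitz map from a planar domain to a metric space, then for almost every $w$ there is a seminorm $N$ with
$$d(\Phi u,\Phi v)=N(u-v)+o(|u-w|+|v-w|).\tag{10}$$

**Lemma 3.** *If $X$ is not an $\mathbb R$-tree, then for every $\varepsilon>0$ it contains an $\varepsilon$-flat square of some size.*

*Proof.* Choose $a,b,c$ and a point $m\in[a,b]$ at distance $\sigma>0$ from $[a,c]\cup[b,c]$. On $[0,1]^2$ define the Lipschitz maps
$$\Phi(s,t)=(1-t)\big[(1-s)a\oplus sb\big]\oplus tc,\qquad G=\big(\max\{0,\sigma-d(\Phi,m)\},\ d(\Phi,a)\big).$$
The component $G_1$ vanishes on the three sides other than $t=0$. Green's formula gives
$$\iint\det DG=\oint G_1\,dG_2=d(a,b)\int_0^1G_1(s,0)\,ds>0.$$
So (10) holds at some interior point $w$ with $\det DG(w)\ne0$. Since $|DG(w)u|\le\sqrt2\,N(u)$, the seminorm $N$ is a norm.

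By (7), the sum of the squared diagonals of a quadrilateral in $X$ is at most the sum of its squared sides. Applying this to images of small parallelograms at $w$, we get
$$N(u+v)^2+N(u-v)^2\le2N(u)^2+2N(v)^2.$$
Replacing $(u,v)$ by $(u+v,u-v)$ gives the reverse inequality. Hence $N$ is Euclidean, and $N(Au)=|u|$ for some linear map $A$. By (10), $u\mapsto\Phi(w+RAu)$ is an $\varepsilon$-flat square of size $R$ when $R$ is small. □

We now show how to correct a mapping which satisfies (1) only on a subset.

**Lemma 4.** *Let $S:X\to X$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Let $p\in X$, $\rho>0$ and $\varnothing\ne E\subset X$. Suppose that for every $e\in E$ the triple $(p,e,Se)$ is acute and*
$$\rho\le d(e,Se)\le d(e,p).$$
*Then there is a $66\Lambda$-Lipschitz quasi-pseudo-contractive mapping $T:X\to X$ such that $T=S$ on $E$, $Fix(T)=\{p\}$, and*
$$d(x,Tx)\ge\min\{d(x,p),\rho/8\},\qquad x\in X.\tag{11}$$

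*Proof.* We may assume that $E$ is closed. Put
$$\ell(x)=\max\{0,\ d(p,Sx)-64\Lambda\,d(x,E)\},$$
and let $Tx$ be the point of $[p,Sx]$ at distance $\ell(x)$ from $p$. Then $T=S$ on $E$. The point $Tx$ is the projection of $Sx$ onto the ball of centre $p$ and radius $\ell(x)$. This projection is 1-Lipschitz in the point and in the radius, so $T$ is $(\Lambda+65\Lambda)$-Lipschitz.

If $\ell(x)=0$, then $Tx=p$, so $(p,x,Tx)$ is acute and (11) holds.

Suppose that $\ell(x)>0$. Choose $e\in E$ with $d(x,e)\le2d(x,E)$, and put $\theta=4\Lambda\,d(x,E)$. Write
$$r=d(e,p),\qquad D=d(e,Se),\qquad A=d(Se,p).$$
The corresponding numbers $r',D',A'$ for $x$ differ from these by at most $\theta$. Also $d(Sx,Tx)=16\theta$. With $D^*=d(x,Tx)$, we therefore have
$$d(Tx,p)\le A-15\theta,\qquad D^*\ge D-17\theta.$$
Let $H=\sqrt{r^2+D^2}\ge A$. Since $D\le r$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives
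$$\sqrt{r'^2+D^{*2}}\ge\frac{rr'+DD^*}{H}\ge H-\theta-\frac{17}{\sqrt2}\,\theta\ge A-15\theta.$$
Thus $(p,x,Tx)$ is acute.

Next, $Tx\in[p,Sx]$ implies $r'+D'\le A'+2D^*$. As $A\le H\le r+D/2$, we obtain $2D^*\ge D/2-3\theta$. On the other hand, $16\theta\le D'+D^*$ gives $15\theta\le D+D^*$. Together these yield $D^*\ge3D/22\ge\rho/8$, which proves (11).

Finally, if $\ell(p)>0$, then taking $x=p$ gives $D\le r\le\theta$. Hence $A\le2\theta$ and $\ell(p)\le A-15\theta\le0$, a contradiction. So $Tp=p$, and (11) excludes other fixed points. □

**Lemma 5.** *For each $L>1$ there is $c_L>0$ with the following property. For every $a\in(0,1]$ there is $\varepsilon>0$ such that, if $X$ contains an $\varepsilon$-flat square of size $R$, then there are a mapping $T:X\to X$ and a point $x_0$ for which:*

(i) *$T$ is $L$-Lipschitz and quasi-pseudo-contractive, it has exactly one fixed point, and $I-T$ is demiclosed at 0;*

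(ii) *every Mann sequence from $x_0$ with steps in $[a,1]$ satisfies $d(x_n,Tx_n)\ge c_LR$ for all $n$.*

*Proof.* Rescale so that $R=1$, and let $j$ be the square, with $\varepsilon\le1/4$. Put $\tau=\sqrt\varepsilon$ and $p=j(0)$. All constants in $O(\cdot)$ are absolute.

Step 1. We introduce Lipschitz coordinates. Applying (5) to the points $ju$, $jv$ and $z=j((1-t)u+tv)$ gives a right-hand side that is $O(\varepsilon)$. Hence
$$d\big((1-t)ju\oplus t\,jv,\ j((1-t)u+tv)\big)=O(\tau).\tag{12}$$
For $u=(4s-2)+i(4t-2)\in Q$, set
$$\iota u=(1-t)\big[(1-s)j(-2-2i)\oplus s\,j(2-2i)\big]\oplus t\big[(1-s)j(-2+2i)\oplus s\,j(2+2i)\big].$$
By (6) and (12), $\iota$ is 2-Lipschitz and $d(\iota u,ju)=O(\tau)$. Define $\pi:X\to\mathbb C$ by
$$\pi x=\langle\overrightarrow{px},\overrightarrow{p\,j(1)}\rangle+i\,\langle\overrightarrow{px},\overrightarrow{p\,j(i)}\rangle.$$
By (7), $\pi$ is 2-Lipschitz. The definition of quasilinearization gives $\pi(ju)=u+O(\varepsilon)$.

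Let $\zeta=1+i/2$, $S_0u=\zeta u/\max\{|u|,1\}$ and $S=\iota\circ S_0\circ\pi$. Then $S$ is 8-Lipschitz.

Step 2. We show that Mann sequences of $S$ stay near an annulus. Let $x_0=j(\zeta)$, and let $\{x_n\}$ be a Mann sequence of $S$ with $\alpha_n\in[a,1]$. Define
$$u_0=\zeta,\qquad v_n=S_0\pi x_n,\qquad u_{n+1}=(1-\alpha_n)u_n+\alpha_nv_n.$$
Then $|u_n|,|v_n|\le|\zeta|<3/2$. By (6) and (12),
$$d(x_{n+1},ju_{n+1})\le(1-a)\,d(x_n,ju_n)+O(\tau).$$
Consequently, uniformly in $n$,
$$d(x_n,ju_n)=O(\tau/a),\qquad |v_n-S_0u_n|=O(\tau/a).\tag{13}$$

We claim that $|u_n|\ge1+a/20$ for all $n$, provided that $\tau/a^2$ is small enough. This holds for $n=0$. If $|u_n|=1+y$ with $y\ge a/20$, then
$$|(1-\alpha_n)u_n+\alpha_nS_0u_n|=|1+(1-\alpha_n)y+i\alpha_n/2|\ge1+(1-\alpha_n)y+\alpha_n^2/12.$$
Here we used that the modulus is at most $3/2$. By (13),
$$|u_{n+1}|-1\ge(1-\alpha_n)y+\alpha_n\big(a/12-O(\tau/a)\big)\ge a/20,$$
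which proves the claim.

Step 3. We verify the hypotheses of Lemma 4. Put $t=|u_n|\in[1+a/20,|\zeta|]$. By (13), up to errors $O(\tau/a)$,
$$d(x_n,p)=t,\qquad d(x_n,Sx_n)=|\zeta-t|,\qquad d(Sx_n,p)=|\zeta|.$$
Moreover,
$$\tfrac12\le|\zeta-t|\le\tfrac35,\qquad t^2+|\zeta-t|^2-|\zeta|^2=2t(t-1)\ge a/10.$$
So, for small $\tau/a^2$, the triple $(p,x_n,Sx_n)$ is acute and $1/3\le d(x_n,Sx_n)\le d(x_n,p)$.

Let $E$ consist of all terms of all these sequences. Lemma 4 gives a 528-Lipschitz quasi-pseudo-contractive mapping $T$ equal to $S$ on $E$. Its Mann sequences from $x_0$ with steps in $[a,1]$ are those of $S$, so their residuals are at least $1/3$. By (11), any sequence with vanishing residuals converges to $p$, which gives demiclosedness.

Step 4. For a given $L>1$, put $\lambda=\min\{1,(L-1)/528\}$. Carry out the construction with $\lambda a$ in place of $a$, and replace $T$ by the mapping $T^{(\lambda)}$ of (8). This proves the lemma with $c_L=\lambda/3$. □

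**Lemma 6.** *Let $X$ be CAT($-1$) and let $(p,x,z)$ be acute. Put $V(y)=\cosh d(y,p)-1$ and $D=d(x,z)$. Then, for $\alpha\in[0,1]$,*
$$V((1-\alpha)x\oplus\alpha z)\le V(x)+(1+V(x))(\cosh\alpha D-1)-\tfrac12V(x)\sinh(\alpha D)\tanh(D/2).$$

*Proof.* Put $r=d(x,p)$. We may assume that $r,D>0$. The coefficient of $r^{2k}D^{2l}$ in $\cosh\sqrt{r^2+D^2}$ equals that in $\cosh r\cosh D$ multiplied by $\binom{k+l}{k}/\binom{2k+2l}{2k}$. This ratio is 1 if $kl=0$. Otherwise it is at most $1/2$, because $\binom{2k+2l}{2k}\ge\binom{k+l}{k}^2$. Hence
$$\cosh r\cosh D-\cosh\sqrt{r^2+D^2}\ge\tfrac12(\cosh r-1)(\cosh D-1).$$
Let $\vartheta$ be the hyperbolic comparison angle at $x$. Acuteness and the hyperbolic law of cosines now give
$$\sinh r\cos\vartheta\ge\tfrac12V(x)\tanh(D/2).$$
Insert this into the comparison inequality
$$\cosh d((1-\alpha)x\oplus\alpha z,p)\le\cosh r\cosh\alpha D-\sinh r\sinh(\alpha D)\cos\vartheta.\qquad□$$

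## 3. Δ-Convergence Theorems and Residual Bounds

**Theorem 1.** *Let $X$ be uniformly non-flat. Let $T_1,\dots,T_m:X\to X$ be $L$-Lipschitz and quasi-pseudo-contractive, with each $I-T_i$ demiclosed at 0 and $\Gamma=\bigcap_iFix(T_i)\ne\varnothing$. Suppose that $\alpha_n\in(0,1]$, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. For $x_0\in X$ define*
$$\begin{cases}y_n^0=x_n,\\ y_n^i=(1-\alpha_n)y_n^{i-1}\oplus\alpha_nT_iy_n^{i-1},\quad 1\le i\le m,\\ x_{n+1}=y_n^m.\end{cases}\tag{14}$$
*Then $d(x_n,T_ix_n)\to0$ for every $i$, and $\{x_n\}$ Δ-converges to a point of $\Gamma$.*

*Proof.* Step 1. We show that $\lim d(x_n,p)$ exists for each $p\in\Gamma$. By Lemma 1 (i) and (9),
$$d^2(y_n^i,p)\le\big(1+(1+L)^2\alpha_n^2\big)\,d^2(y_n^{i-1},p).$$
So all the points $y_n^{i-1}$ and $T_iy_n^{i-1}$ lie in one ball about $p$. Let $B$ bound the numbers $D_n^i=d(y_n^{i-1},T_iy_n^{i-1})$. For large $n$, Lemma 1 (ii) gives
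$$d^2(x_{n+1},p)\le d^2(x_n,p)+mB^2\alpha_n^2-2\alpha_n\sum_i\psi(p,y_n^{i-1},T_iy_n^{i-1}).$$
Therefore the limit exists, and the last terms are summable. By (9) and Lemma 2,
$$\sum_{n:\,D_n^i\ge\delta}\alpha_n<\infty\qquad\text{for every }\delta>0.\tag{15}$$

Step 2. We prove that $e_n=d(x_n,T_ix_n)\to0$, by an argument familiar from subgradient methods [16]. Both $|e_n-D_n^i|$ and $|e_{n+1}-e_n|$ are at most $(1+L)mB\alpha_n$. Hence (15) also holds with $e_n$ in place of $D_n^i$.

For large $n$, the sequence $\max\{0,e_n-2\delta\}$ changes from $n$ to $n+1$ only if $e_n\ge\delta$. It therefore has finite total variation and converges. Its limit is zero, because $\sum\alpha_n=\infty$ forces $e_n<\delta$ infinitely often. As $\delta$ is arbitrary, $e_n\to0$.

Step 3. By demiclosedness, every Δ-cluster point lies in $\Gamma$. If $p\ne q$ were two such points, Step 1 would give $\lim d(x_n,p)<\lim d(x_n,q)$ and also the opposite inequality. So there is exactly one Δ-cluster point $p$. Every subsequence $\{u_n\}$ has a further subsequence Δ-converging to $p$, whence $\limsup d(u_n,y)>\lim d(x_n,p)$ for $y\ne p$. Thus $\{x_n\}$ Δ-converges to $p$. □

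**Remark 2.** If $f+g$ is proper, convex and lower semicontinuous, its resolvent $J$ is nonexpansive, $I-J$ is demiclosed at 0, and $Fix(J)$ is the set of minimizers of $f+g$ [13]. Theorem 1 with $m=3$ and $T_3=J$ then solves problem (2), using one evaluation of each mapping per iteration.

For bounded spaces, the geometric hypothesis of Theorem 1 is equivalent to a uniform residual bound.

**Theorem 2.** *Let $X$ be bounded and let $L>1$. For a sequence of steps $\alpha=\{\alpha_n\}\subset(0,1]$, put*
$$W_N(\alpha)=\sup_{T,\,x_0}\ \min_{n\le N}d(x_n,Tx_n),$$
*where $T$ ranges over the $L$-Lipschitz quasi-pseudo-contractive self-mappings of $X$ and $\{x_n\}$ is given by (4). The following are equivalent:*

(i) *$X$ is uniformly non-flat;*

(ii) *$W_N(\alpha)\to0$ whenever $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(iii) *$\inf_{\alpha,N}W_N(\alpha)=0$.*

*Proof.* Assume (i), and let $B>0$ bound the diameter of $X$. Given $\delta>0$, let $c$ be the constant of Lemma 2 for $Y=X$ and $\delta/(1+L)$. Choose $n_0$ such that $\alpha_n\le\min\{1/2,c/B^2\}$ for $n\ge n_0$. Then choose $N$ with $c\sum_{n=n_0}^N\alpha_n>B^2$.

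Suppose that $d(x_n,Tx_n)>\delta$ for all $n\le N$. For $p\in Fix(T)$, inequality (9) and Lemmas 1 and 2 give
$$d^2(x_{n+1},p)\le d^2(x_n,p)-c\alpha_n,\qquad n_0\le n\le N.$$
Summing gives a contradiction. Thus $W_N(\alpha)\le\delta$, and (ii) follows.

Clearly (ii) implies (iii).

If (i) fails, there is $R>0$ such that $X$ contains $\varepsilon$-flat squares of size $R$ for every $\varepsilon>0$. For any $\alpha$ and $N$, Lemma 5 with $a=\min_{n\le N}\alpha_n$ gives $W_N(\alpha)\ge c_LR$. So (iii) fails. □

In negative curvature we can determine the order of the bound.

**Theorem 3.** *Let $L>1$ and $B>0$.*

(i) *There are $a\in(0,1]$ and $b,M>0$, depending only on $L$ and $B$, with the following property. Let $X$ be CAT($-1$), let $T:X\to X$ be $L$-Lipschitz and quasi-pseudo-contractive, and let $d(x_0,p)\le B$ for some $p\in Fix(T)$. For each $\delta\in(0,1]$, the steps*
$$\alpha_n=(a^{-1}+b\delta^2n)^{-1}$$
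*give $d(x_n,Tx_n)\le\delta$ for some $n\le M\delta^{-4}$.*

(ii) *The closed unit ball of the hyperbolic plane has an $L$-Lipschitz quasi-pseudo-contractive self-mapping $T$ with a unique fixed point $p$ and the following property. For each $x_0\ne p$ there is $c>0$ such that every Mann sequence from $x_0$ satisfies $d(x_n,Tx_n)\ge c(n+1)^{-1/4}$ for all $n$.*

*Proof.* (i) Put $V_n=V(x_n)$ and $D_n=d(x_n,Tx_n)$. By Lemma 6 and (9), there are $b,c_1,c_2>0$, depending only on $L$ and $B$, such that
$$V_{n+1}\le V_n-\alpha_nD_n^2(2bV_n-c_1\alpha_n),\qquad D_n^2\le c_2V_n\tag{16}$$
whenever $d(x_n,p)\le B$. Choose $a$ so small that, with $H=(\cosh B-1)/a$,
$$bH\ge2c_1,\qquad ab\le\tfrac13,\qquad c_1c_2a^2\le\tfrac12.$$

We claim that $V_n\le H\alpha_n$ as long as $D_0,\dots,D_{n-1}>\delta$. This holds for $n=0$, and at any index it implies $d(x_n,p)\le B$. Assume that it holds at $n$ and that $D_n>\delta$. If $V_n\ge H\alpha_n/2$, then $c_1\alpha_n\le bV_n$, and (16) gives
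$$V_{n+1}\le V_n(1-b\alpha_n\delta^2)\le\frac{H\alpha_n}{1+b\alpha_n\delta^2}=H\alpha_{n+1}.$$
Otherwise,
$$V_{n+1}\le(1+c_1c_2a^2)V_n\le\tfrac34H\alpha_n\le H\alpha_{n+1}.$$
This proves the claim.

If $n\ge1$ and $D_0,\dots,D_n>\delta$, it follows that $\delta^2<c_2H\alpha_n\le c_2H/(b\delta^2n)$. Hence $n<c_2Hb^{-1}\delta^{-4}$.

(ii) In polar coordinates about the centre $p$, set
$$T(r,\vartheta)=(A,\vartheta+\pi/4),\qquad A=\min\{\sqrt2\,r,1\}.$$
This mapping is Lipschitz, because the exponential map at $p$ is bi-Lipschitz on the unit ball. Comparison with the Euclidean law of cosines gives
$$d^2(x,Tx)\ge r^2+A^2-\sqrt2\,rA\ge\max\{A^2-r^2,\ r^2/2\}.$$
So $p$ is the only fixed point, and (1) holds.

Use the Klein model centred at $p$, in which geodesics are straight segments. After a rotation, $x=(k,0)$ and $Tx=(m,m)$, where $k=\tanh r$ and $m=(\tanh A)/\sqrt2$. We have $m\ge k/\sqrt2$. Since $m=k+O(k^3)$ as $k\to0$, we also have $m\ge k-Ck^3$ for an absolute constant $C$.

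The next iterate is the point $(1-t)(k,0)+t(m,m)$ for some $t\in[0,1]$. Its Euclidean norm $k_+$ satisfies $k_+^2\ge k^2/2$ and
$$k_+^2\ge k^2\big(1-2Ctk^2+t^2/2\big)\ge k^2(1-2C^2k^4).$$
Since $q^{-2}-1\le6(1-q)$ for $q\in[1/2,1]$, we obtain $k_+^{-4}\le k^{-4}+12C^2$. Therefore
$$d(x_n,Tx_n)\ge k_n/\sqrt2\ge\big(k_0^{-4}+12C^2n\big)^{-1/4}/\sqrt2 .$$
Replacing $T$ by $T^{(\lambda)}$ for a small $\lambda$ gives the prescribed Lipschitz constant. □

## 4. Strong Convergence Theorems

On compact sets, continuity can replace the Lipschitz condition, and the example of [7] is the only obstruction.

**Theorem 4.** *For a Hadamard space $X$, the following are equivalent.*

(i) *$X$ contains no flat disc.*

(ii) *Let $C\subset X$ be compact and convex, and let $T:C\to C$ be continuous and quasi-pseudo-contractive. Then every Mann sequence with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ satisfies $d(x_n,Fix(T))\to0$. If also $\sum\alpha_n^2<\infty$, it converges strongly to a fixed point.*

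(iii) *Let $C\subset X$ be compact and convex, and let $T:C\to C$ be Lipschitz and pseudo-contractive with a fixed point. Then from each $x_0\in C$, at least one Mann sequence with steps in $(0,1)$ converges to a fixed point.*

*Proof.* Assume (i). Put $F=Fix(T)$ and $e_n=d(x_n,F)$, and let $B>0$ bound the diameter of $C$. Fix $\delta>0$. By Lemma 1 (iii), the continuous function $\psi(p,x,Tx)$ is positive on the compact set
$$\{(p,x)\in F\times C:\ d(x,F)\ge\delta\}.$$
So it has a lower bound $c>0$ there.

For large $n$ we have $\alpha_n\le\min\{1/2,c/B^2\}$. If $e_n\ge\delta$, Lemma 1 (ii), applied with a point $p\in F$ nearest to $x_n$, gives $e_{n+1}^2\le e_n^2-c\alpha_n$. If $e_n<\delta$, then $e_{n+1}<\delta+B\alpha_n$. The second case occurs infinitely often because $\sum\alpha_n=\infty$. Thus $\limsup e_n\le\delta$, and so $e_n\to0$.

In particular, $\{x_n\}$ has a cluster point $p\in F$. By Lemma 1 (i),
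$$d^2(x_{n+1},p)\le d^2(x_n,p)+B^2\alpha_n^2.$$
If $\sum\alpha_n^2<\infty$, then $d(x_n,p)$ has a limit, which must be zero. This proves (ii).

Taking $\alpha_n=1/(n+2)$ shows that (ii) implies (iii).

Finally, a flat disc in $X$ is compact and convex, and quasilinearization on it is the Euclidean inner product. The example of [7] on this disc contradicts (iii). □

We finish with steps bounded away from zero, as in [2].

**Theorem 5.** *For a Hadamard space $X$ and any fixed $L>1$, the following are equivalent.*

(i) *$X$ is an $\mathbb R$-tree.*

(ii) *There is $\xi\in(0,1]$ such that $(1-\xi)I\oplus\xi T$ is quasi-nonexpansive for every $L$-Lipschitz quasi-pseudo-contractive $T:X\to X$.*

(iii) *There is a sequence of steps with $\inf\alpha_n>0$ such that $\liminf d(x_n,Tx_n)=0$ for every such $T$ and every $x_0$.*

*If these conditions hold, then every $\xi\in(0,2/(1+L)]$ works in (ii). Moreover, for every such $T$, each Mann sequence with $0<a\le\alpha_n\le b<2/(1+L)$ has finite length and converges strongly to a fixed point.*

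*Proof.* Step 1. Let $X$ be an $\mathbb R$-tree, and let $p\in Fix(T)$ and $x\in X$. Let $m$ be the common point of $[p,x]$, $[x,Tx]$ and $[Tx,p]$. We claim that $m\in[Tm,Tx]$.

Otherwise $[m,Tm]$ and $[m,Tx]$ share a nondegenerate initial segment. Then $Tm\ne m$, so $m\ne p$. Since $m\in[p,Tx]$, we also have $m\in[p,Tm]$. Hence
$$d(Tm,p)=d(m,p)+d(m,Tm)$$
with both terms positive, contrary to (1).

Put $s=d(x,m)$ and $D=d(x,Tx)$. The claim gives $d(m,Tx)\le d(Tm,Tx)\le Ls$, so $s\ge D/(1+L)$. Therefore
$$d((1-\alpha)x\oplus\alpha Tx,p)=d(x,p)-s+|s-\alpha D|\le d(x,p)-\min\Big\{\alpha,\frac2{1+L}-\alpha\Big\}D.\tag{17}$$
This proves (ii) for $\xi\le2/(1+L)$. For steps in $[a,b]$, summing (17) gives $\sum d(x_n,Tx_n)<\infty$. The sequence thus has finite length, and its limit is a fixed point by continuity.

Step 2. Assume (ii) and take $\alpha_n=\xi/2$. Then $x_{n+1}$ is the midpoint of $x_n$ and $T^{(\xi)}x_n$. By (5),
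$$d^2(x_{n+1},p)\le d^2(x_n,p)-\tfrac14\xi^2d^2(x_n,Tx_n),$$
which proves (iii).

Step 3. Suppose that $X$ is not an $\mathbb R$-tree, and let $a=\inf\alpha_n>0$. Lemma 3 supplies the square required by Lemma 5. The resulting mapping and starting point satisfy $\inf_nd(x_n,Tx_n)>0$. So (iii) fails. □

**Remark 3.** The mapping $Tx=-Lx$ on $\mathbb R$ shows that the threshold $2/(1+L)$ is optimal for the class of trees. It is the threshold known for intervals [9]. By Lemma 5 (i), the counterexamples in Theorems 2 and 5 satisfy all the assumptions made on the mappings in [2].

## 5. Conclusion and Remarks

The inner step of (3) is needed only to deal with flat or almost flat two-dimensional pieces of the space. Steps bounded away from zero are defeated by sufficiently flat pieces of any size, and every Hadamard space other than a tree contains such pieces. On compact sets, vanishing steps are defeated only by exactly flat discs. For example, a symmetric space of noncompact type satisfies the conditions of Theorem 4 precisely when it has rank one.

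Omitting the inner step can be costly. The estimates in the proof of [2, Lemma 3] show that iterating $K$ reaches residual $\delta$ in $O(\delta^{-2})$ steps in every Hadamard space. By Theorem 3, the Mann iteration may need order $\delta^{-4}$ steps in the hyperbolic plane.

Only the counterexample in Theorem 4 is asserted to be pseudo-contractive. This leaves the following problem open.

**Question.** Do the equivalences in Theorems 2 and 5 remain true when $T$ ranges only over $L$-Lipschitz pseudo-contractive mappings with a fixed point, defined on closed convex subsets of $X$?

## References

[1] Berg, I.D. and Nikolaev, I.G. (2008) Quasilinearization and Curvature of Aleksandrov Spaces. *Geometriae Dedicata*, **133**, 195-218.

[2] Wan, L.L. (2020) Composite Minimization Problems in Hadamard Spaces. *Journal of Applied Mathematics and Physics*, **8**, 597-608.

[3] Mann, W.R. (1953) Mean Value Methods in Iteration. *Proceedings of the American Mathematical Society*, **4**, 506-510.

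[4] Ishikawa, S. (1974) Fixed Points by a New Iteration Method. *Proceedings of the American Mathematical Society*, **44**, 147-150.

[5] Chang, S.S., Wang, L. and Qin, L.J. (2015) Split Equality Fixed Point Problem for Quasi-Pseudo-Contractive Mappings with Applications. *Fixed Point Theory and Applications*, **2015**, Article No. 208.

[6] Kim, K.S. (2013) Some Convergence Theorems for Contractive Type Mappings in CAT(0) Spaces. *Abstract and Applied Analysis*, **2013**, Article ID: 381715.

[7] Chidume, C.E. and Mutangadura, S.A. (2001) An Example on the Mann Iteration Method for Lipschitz Pseudocontractions. *Proceedings of the American Mathematical Society*, **129**, 2359-2363.

[8] Hillam, B.P. (1975) A Generalization of Krasnoselski's Theorem on the Real Line. *Mathematics Magazine*, **48**, 167-168.

[9] Borwein, D. and Borwein, J. (1991) Fixed Point Iterations for Real Functions. *Journal of Mathematical Analysis and Applications*, **157**, 112-126.

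[10] Foglia, K.R. and Colao, V. (2025) On the Rate of Asymptotic Regularity of Iterative Methods for Nonexpansive Mappings in CAT(0) Spaces and Hyperbolic Optimization. arXiv:2510.25363.

[11] Kohsaka, F. (2018) Fixed Points of Metrically Nonspreading Mappings in Hadamard Spaces. arXiv:1811.12698.

[12] Bridson, M.R. and Haefliger, A. (1999) *Metric Spaces of Non-Positive Curvature*. Springer, Berlin.

[13] Bačák, M. (2014) *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, Berlin.

[14] Kleiner, B. (1999) The Local Structure of Length Spaces with Curvature Bounded Above. *Mathematische Zeitschrift*, **231**, 409-456.

[15] Kirchheim, B. (1994) Rectifiable Metric Spaces: Local Structure and Regularity of the Hausdorff Measure. *Proceedings of the American Mathematical Society*, **121**, 113-123.

[16] Alber, Ya.I., Iusem, A.N. and Solodov, M.V. (1998) On the Projected Subgradient Method for Nonsmooth Convex Optimization in a Hilbert Space. *Mathematical Programming*, **81**, 23-35.
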